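\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assume}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}

\title{Zeno Landing and Reverse Zeno Take-Off in Optimal Control of Inelastic Impact Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how optimal trajectories make and break loaded contact with a wall, with no assumption on the set of impact times. The wall is frictionless with restitution $0<e<1$, the controls are unconstrained and can accelerate the system normally to the wall, and the running cost is strongly convex in the control with quadratic growth. For a normal local minimizer, contact under positive load occurs in nondegenerate intervals, and every loaded landing is Zeno. A loaded take-off is free of impacts if $e<e_c$. If $e>e_c$, it is a \emph{reverse} Zeno cascade: an asymptotically self-similar sequence of growing bounces with no first bounce. The threshold $e_c$ is given by an equal-area rule. For all such systems with cost quadratic in the control, $e_c=1/2$ and the ratio of the cascade is $(2e-1)/(e^2(2-e))$.

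If the load is always positive, and under controllability and coercivity hypotheses, the boundary data whose minimizers are all Zeno form an open set, which is nonempty for short horizons. On this set, for quadratic cost and $e>1/2$, no hybrid execution is optimal, even if executions are continued past their Zeno times.
\end{abstract}

\section{Introduction}
A body that loses a fixed fraction of its speed at each impact settles onto a floor after infinitely many bounces. Such Zeno behavior is excluded by hypothesis in the standard forms of the hybrid maximum principle \cite{DK,PC}. The aim of this work is to find out whether optimal trajectories are Zeno and, if they are, what they look like.

We minimize $\int_0^T\ell\,dt$, plus a terminal cost, subject to
\begin{equation}\label{eq:intro}
\begin{cases}
\dot x=y,\quad \dot y=w,\quad \dot z=f(x,y,z,u), & x>0,\\
y^+=-e\,y^-, & x=0,
\end{cases}
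\end{equation}
where $x$ is the gap to the wall, $z$ collects the remaining states, and $u=(w,v)$ is the control. The system may also stay in contact with the wall. Near a frictionless wall, a control-affine mechanical system has this form as soon as some actuator affects the normal acceleration.

Clark, Oprea and Graven \cite{COG} showed that the extremal flow of a hybrid control problem is symplectic. Using \cite{CB}, they deduced, under a boundary identity property, that steady Zeno extremals form a null set. They asked which problems are really free of Zeno, whether Zeno solutions can be treated as limits of non-Zeno ones, and whether \emph{spasmodic} Zeno occurs, in which the extremal leaves every compact set. Clark and Oprea \cite{CO} then found that for the bouncing ball it can pay to fall to rest, wait, and leave the floor in a single flight. They reported numerically a region where this scheme is best and asked for a general framework; see also \cite{C,CO2}. These works do not determine the structure of minimizers near contact.

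An elementary computation shows that the single flight can be the wrong way to leave. Take $\ddot x=-1+F$ with cost $\frac12\int F^2dt$, and lift the ball from rest to a given height, with the duration free. The best single flight starts with thrust $F=2$, so an initial upward speed $V$ lowers its cost by $2V$ to first order. A preliminary hop that starts from rest and hits the floor with speed $\eps$ can be made at cost $\eps$, and it supplies $V=e\eps$. The net gain is
\[
(2e-1)\,\eps+O(\eps^2).
\]
For $e>1/2$ the hop pays. But the hop itself starts from rest with thrust $2$, so it should be preceded by a smaller hop, and so on without end.

The contribution of this work is a structure theory showing that this example is typical. It concerns normal local minimizers with unconstrained controls and strongly convex cost of quadratic growth. The governing quantity is the \emph{load}, the contact force that the minimizer would choose if it were resting on the wall.
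\begin{enumerate}
\item Where the load is positive, contact occurs in locally finitely many nondegenerate intervals. There is no grazing and no instantaneous rest (Theorem~\ref{thm:phases}).
\item Every loaded landing is Zeno. A loaded take-off is impact-free for $e<e_c$ and reverse Zeno, with unbounded costate, for $e>e_c$ (Theorem~\ref{thm:main}). For quadratic cost, $e_c=1/2$ and the ratio of the cascade depends on $e$ alone.
\item Zeno times cannot accumulate in $(0,T)$ if the zeros of the load on the contact set are simple (Theorem~\ref{thm:finite}).
\item For controllable, coercive systems with everywhere positive load, a Zeno minimizer is never a limit of non-Zeno minimizers. For quadratic cost and $e>1/2$, there are open sets of data with no optimal hybrid execution, even in the completed sense of \cite{AZGS} (Theorem~\ref{thm:robust}).
\end{enumerate}

Reverse accumulation of impacts is known as a source of nonuniqueness in impact dynamics \cite{Sch,Ba} and as an effect of friction \cite{NDC}. What is new here is that optimality forces it. It is an analogue of Fuller's phenomenon \cite{Fu,Ku,ZB}, although the controls are unconstrained and the optimal Hamiltonian is smooth. The method of rescaling near the singular point and studying a return map comes from that literature. A single preliminary hop is also known to be useful for a compliant jumping robot \cite{ALWG}.

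Sections~\ref{sec:systems} and \ref{sec:problem} define the systems and the problem, and Section~\ref{sec:necessary} derives the necessary conditions that we use. Contact phases are studied in Section~\ref{sec:phases}, their endpoints in Section~\ref{sec:zeno}, and their robustness in Section~\ref{sec:robust}. Section~\ref{sec:ball} returns to the bouncing ball. Throughout, $c$ and $C$ denote positive constants that may change from line to line.

\section{Impact Systems with Contact}\label{sec:systems}
Fix $e\in(0,1)$. We use the solution concept of nonsmooth mechanics \cite{Mo,Ba}, which places no restriction on the set of impact times.

\begin{definition}[Motions]
A \emph{motion} on a compact interval $I$, with acceleration $w\in L^2(I)$, is a Lipschitz function $x\ge0$ whose derivative $y$ has bounded variation and satisfies, in the interior of $I$,
\begin{enumerate}
\item $dy=w\,dt+d\lambda$ for a nonnegative measure $\lambda$ supported in $\{x=0\}$, and
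\item $y(t^+)=-e\,y(t^-)$ whenever $x(t)=0$.
\end{enumerate}
A zero of $x$ is a \emph{rest time} if $y$ vanishes there, and an \emph{impact} otherwise. The set of rest times is $Z$, and its complement is $O$. A \emph{flight} is a component of $\{x>0\}$ with $x=0$ at both ends. A \emph{Zeno time} is an accumulation point of impacts, and a motion is \emph{Zeno} if it has one.
\end{definition}

As in \cite{SJSL}, we glue the guard to its image. Let $\mathcal C$ be the cone obtained from $\{x\ge0\}\subset\R^2$ by identifying $(0,y)$ with $(0,-ey)$ for $y<0$. Motions are continuous curves in $\mathcal C$, and two motions that meet in $\mathcal C$ can be concatenated. The set $O$ is open and impacts are isolated in it, so Zeno times are rest times.

\begin{definition}[Processes]
Let $\xi=(x,y,z)\in[0,\infty)\times\R\times\R^d$ and $u=(w,v)\in\R\times\R^{m-1}$. Let $f(\xi,u)\in\R^d$ be smooth, and affine in $u$. A \emph{process} consists of $u\in L^2$, a motion with acceleration $w$, and an absolutely continuous solution of $\dot z=f(\xi,u)$.
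\end{definition}

\begin{example}[Mechanical Systems]\label{ex:mech}
Take a natural mechanical system with coordinates $(x,q)$, momenta $(\pi_x,\pi_q)$, a wall at $x=0$, and a control force $F=\sum_i u_iF_i$. The reaction of the wall changes only $\pi_x$. Hence $z=(q,\pi_q)$ is continuous at impacts, while $y=\dot x$ is multiplied by $-e$. In flight, $\dot y=A_0(\xi)+\sum_i u_i\langle dx,F_i\rangle$, with the inner product of the kinetic energy. If the numbers $\langle dx,F_i\rangle$ never vanish together, an affine feedback makes $\dot y$ the first control. The system may be underactuated. Time dependence is included by adding $t$ to $z$.
\end{example}

For $\gamma>0$ define
\[
k=\frac{1+e}{1-e},\qquad R=\sqrt{y^2+2\gamma x},\qquad \zeta_\gamma=\frac{y+kR}{\gamma}.
\]
This is the time that free fall, $w\equiv-\gamma$, takes to come to rest. Lyapunov functions of this kind are standard for bouncing balls, cf.\ \cite{OT}. Note that $(k-1)R\le\gamma\zeta_\gamma\le(k+1)R$. For $y^-\le0\le y^+$, the impact law is equivalent to $\zeta_\gamma(0,y^+)=\zeta_\gamma(0,y^-)$.

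\begin{lemma}\label{lem:zeta}
Along any motion, $\zeta_\gamma$ is absolutely continuous and $|\dot\zeta_\gamma|\le C(1+|w|)$. For $I=[t_1,t_2]$ and $C_\gamma=(1+k)^2/\gamma^2$,
\begin{equation}\label{eq:zeta}
|O\cap I|\le 2\zeta_\gamma(t_1)-2\zeta_\gamma(t_2)+C_\gamma\int_I(w+\gamma)^2dt .
\end{equation}
\end{lemma}
\begin{proof}
The function $\zeta_\gamma$ is continuous, vanishes on $Z$, and is locally absolutely continuous on $O$, where
\[
\dot\zeta_\gamma=-1+\frac{w+\gamma}{\gamma}\Bigl(1+\frac{ky}{R}\Bigr)\le-\frac12+\frac{C_\gamma}{2}(w+\gamma)^2 .
\]
This derivative is integrable. Summing over the components of $O$ gives all the claims.
\end{proof}

\section{Problem Statement}\label{sec:problem}
\begin{assume}\label{ass:cost}
The running cost $\ell(\xi,u)$ is smooth. For $\xi$ in any compact set, $\ell_{uu}\ge c\,\mathrm{Id}$ and $|\partial_\xi^i\partial_u^j\ell|\le C(1+|u|)^{2-j}$ for $i+j\le2$.
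\end{assume}
This assumption is in force throughout, and it is preserved by the feedback in Example~\ref{ex:mech}. The cost is called \emph{quadratic} if $\ell$ is a polynomial of degree two in $u$, with coefficients that may depend on $\xi$.

\begin{problem}\label{prob}
Given smooth maps $g:\R^d\to\R$ and $\Psi:\R^d\to\R^r$, minimize
\[
J=\int_0^T\ell(\xi,u)\,dt+g(z(T))
\]
over processes with $\xi(0)$ and $(x,y)(T)$ prescribed and $\Psi(z(T))=0$.
\end{problem}
The case $r=d$ includes fixed end-points. A minimizer with a free end-point and a terminal cost also solves a problem of this form with $r=0$. A \emph{local minimizer} is optimal among the admissible processes with $u$ close to it in $L^2$ and $(x,z)$ uniformly close.

Write $\bz=(z^0,z)$ and $\bff=(\ell,f)$, where $z^0$ is the accumulated cost. A \emph{variation} of a process is a triple $(\eta,\delta v,\chi)$ with $\delta v\in L^\infty$ and $\chi\in C_c^\infty(0,T)$. The function $\eta$ is continuous, has compact support in $O\cap(0,T)$, and is smooth except for corners at impacts, where $\eta=0$ and $\dot\eta^+=-e\dot\eta^-$. With $\kappa=1+\chi$, put
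\begin{equation}\label{eq:var}
\tilde x=x+\eta,\quad \tilde y=\frac{y+\dot\eta}{\kappa},\quad
\tilde w=\frac{w+\ddot\eta}{\kappa^2}-\frac{\dot\kappa(y+\dot\eta)}{\kappa^3},\quad
\tilde v=v+\delta v,\quad \frac{d\tilde\bz}{dt}=\kappa\,\bff(\tilde\xi,\tilde u),
\end{equation}
where $\ddot\eta$ is taken piecewise. For small variations in a finite-dimensional space, this is a process in the new time $\int_0^t\kappa$, with horizon $T+\int\chi$. The pair $(J,\Psi)$ is $C^2$ on such a space near $0$, because the derivatives of $\kappa\bff$ up to order two are bounded by $C(1+|u|^2)\in L^1$.

\begin{definition}[Normality]
A process is \emph{normal} if the derivative of $\Psi(z(T))$, on the variations with $\int\chi=0$, is onto $\R^r$.
\end{definition}
Normality is automatic if $r=0$. It is also automatic for fully actuated mechanical systems: $\delta v$ steers $\pi_q$ freely, and $\dot q$ depends invertibly on $\pi_q$. For such systems on a manifold, the local results below apply after restricting the minimizer to a short time interval in a chart.

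In Sections~\ref{sec:necessary}--\ref{sec:zeno}, $(\xi,u)$ is a normal local minimizer of Problem~\ref{prob}.

\section{Necessary Conditions for Optimality}\label{sec:necessary}
\subsection{The Costate}
Define
\[
K(\xi,u,p_z)=\ell+p_z\cdot f,\qquad H(\xi,p)=p_xy+\min_u\,\bigl[K+p_yw\bigr].
\]
On each component of $O$, the next proposition is the usual hybrid maximum principle. We also need to know that $p_z$ and the value of $H$ carry across $Z$.

\begin{proposition}\label{prop:pmp}
There are $\nu\in\R^r$, $E\in\R$, and an absolutely continuous $p_z$ on $[0,T]$ with $\dot p_z=-K_z$ and $p_z(T)=g_z+\nu\cdot\Psi_z$, such that the following hold.
\begin{enumerate}
\item The derivative of $J+\nu\cdot\Psi$ along any variation is $E\int\chi$.
\item On each component of $\{x>0\}$ there are functions $p_x,p_y$, absolutely continuous up to its ends, such that $u$ minimizes $K+p_yw$ and
\[
\dot p_x=-K_x,\qquad \dot p_y=-p_x-K_y,\qquad H=E.
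\]
\item At each impact in $(0,T)$, $p_y^-=-e\,p_y^+$.
\end{enumerate}
\end{proposition}
\begin{proof}
By normality and the implicit function theorem, $\delta J$ vanishes on the variations with $\int\chi=0$ and $\delta\Psi=0$. So there is $\nu$ such that $\delta J+\nu\cdot\delta\Psi=0$ whenever $\int\chi=0$. This gives (1). Define $p_z$ by its linear equation and put $p_y=-K_w$. By \eqref{eq:var}, statement (1) reads
\[
\int_0^T\Bigl[K_v\,\delta v+K_x\eta+K_y(\dot\eta-\chi y)-p_y(\ddot\eta-2\chi w-\dot\chi y)+(K-E)\chi\Bigr]dt=0 .
\]
Varying $\delta v$ gives $K_v=0$, so $u$ minimizes the convex function $K+p_yw$. Varying $\eta$ within $\{x>0\}$ gives the equations for $p_x$ and $p_y$; note that $K_x,K_y\in L^1$. If $\eta$ is supported near an impact, integration by parts leaves $p_y^+\dot\eta^+-p_y^-\dot\eta^-=0$, which is (3). Varying $\chi$ gives
\[
\tfrac{d}{dt}(p_yy)=K-E-K_yy+2p_yw .
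\]
On $\{x>0\}$ the left side equals $-p_xy-K_yy+p_yw$, and therefore $H=E$.
\end{proof}

\begin{definition}[Load]
Let $u_*(z,p_z)=(w_*,v_*)$ be the minimizer of $K(0,0,z,\cdot,p_z)$. The \emph{load} is $\gamma(z,p_z)=-w_*$. Along the minimizer we write $u_*(t)$ and $\gamma(t)$; both are continuous on $[0,T]$.
\end{definition}
For a fully actuated mechanical system with $\ell=\frac12\langle F,F\rangle+\ell_0(\xi)$, the minimizing force satisfies $\langle dx,F\rangle=0$. In that case $\gamma=-A_0(0,0,z)$ is the acceleration with which the uncontrolled system presses on the wall.

Fix a rest time $t_0\in(0,T)$, and write $\gamma=\gamma(t_0)$ when no argument is shown. With $K_0(u)=K(\xi(t_0),u,p_z(t_0))$, define
\[
L(w)=\min_vK_0(w,v)-E,\qquad \mu=\min L,\qquad h(s)=\min_w\,[L(w)+sw]-\mu .
\]
These functions are smooth. By Assumption~\ref{ass:cost} and Legendre duality, $-C\le h''\le-c$, $h(0)=0$, $h'(0)=-\gamma$, and
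\begin{equation}\label{eq:legendre}
L(w)\ge\mu+c(w+\gamma)^2,\qquad L'(h'(s))=-s,\qquad L(h'(s))=\mu+h(s)-sh'(s).
\end{equation}
Since $(\xi,p_z)$ is continuous at $t_0$, we have, on $\{x>0\}$ as $t\to t_0$,
\begin{equation}\label{eq:frozen}
w=h'(p_y)+o(1+|p_y|),\qquad -p_xy=h(p_y)+\mu+o(1+p_y^2).
\end{equation}

\subsection{Surgery}
We now show that near $t_0$ the motion almost minimizes $\int L(w)\,dt$, with the duration free.

A \emph{surgery} replaces $(x,y,u)$ on $I=[t_1,t_2]$ by a motion and a control $\tilde u$ on an interval $\tilde I$, with the same end-points in $\mathcal C$. Either interval may be a point. Put
\[
\sigma=\int_I(1+|u|^2)+\int_{\tilde I}(1+|\tilde u|^2),\qquad \delta=|\tilde I|-|I| .
\]
Let $\Pi$ and $\tilde\Pi$ be the flow maps of $\dot\bz=\bff$ across the old and new pieces, on a fixed neighborhood of $\bz(t_0)$. Let $D=|\delta|+\|\tilde\Pi-\Pi\|_{C^1}$. By Gronwall's inequality, $D=O(\sigma)$.

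\begin{lemma}\label{lem:surgery}
As $I$ shrinks to $t_0$ and $\sigma\to0$,
\[
(1,p_z(t_2))\cdot(\tilde\Pi-\Pi)(\bz(t_1))-E\delta\ge-CD^2 .
\]
\end{lemma}
\begin{proof}
Choose $\chi_0$ vanishing near $t_0$ with $\int\chi_0=1$. Choose $r$ variations with $\int\chi=0$ whose images under $\delta\Psi$ span $\R^r$. They can be taken to vanish near $t_0$. Indeed, $\eta$ already does, and we can cut off $\delta v$ and $\chi$ and correct $\int\chi$ by a small multiple of $\chi_0$. This changes $\delta\Psi$ arbitrarily little, since $y(t)\to0$ as $t\to t_0$ makes the change of $\dot\chi y$ small in $L^1$.

Apply these variations with coefficients $\alpha\in\R^r$, together with $\chi=-\delta\chi_0$, and insert a jump $\mathbf j$ of $\bz$ at $t_2$. The resulting pair $(J,\Psi)$ is a $C^2$ function of $(\alpha,\delta,\mathbf j)$, uniformly in $t_2$. By Proposition~\ref{prop:pmp}, the linear part of $J+\nu\cdot\Psi$ is $(1,p_z(t_2))\cdot\mathbf j-E\delta$.

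Performing the surgery returns the horizon to $T$ and produces the jump
\[
\mathbf j=(\tilde\Pi-\Pi)(\bz(t_1))+O\bigl(D(|\alpha|+|\delta|)\bigr),
\]
whose derivative in $\alpha$ is $O(D)$. The inverse function theorem gives $\alpha=O(D)$ with $\Psi=0$. The admissible process so obtained tends to $(\xi,u)$ in the sense of local minimality: the inserted control tends to zero in $L^2$, and elsewhere the time change and its derivative tend to those of the identity. Its cost is therefore eventually at least that of $(\xi,u)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:almost}
As $I$ shrinks to $t_0$ and $\int_{\tilde I}(1+\tilde w^2)\to0$, every motion on $\tilde I$ with the same end-points in $\mathcal C$ as the minimizer on $I$ satisfies
\begin{equation}\label{eq:almost}
\int_IL(w)\le\int_{\tilde I}L(\tilde w)+o(1)\Bigl[\int_I(1+w^2)+\int_{\tilde I}(1+\tilde w^2)\Bigr].
\end{equation}
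\end{lemma}
\begin{proof}
Let $\hat v(w)$ minimize $K_0(w,\cdot)$, so that $|\hat v(w)|\le C(1+|w|)$, and take $\tilde v=\hat v(\tilde w)$. By Lemma~\ref{lem:zeta}, the states on both pieces tend uniformly to $\xi(t_0)$. Hence
\[
(\tilde\Pi-\Pi)(\bz(t_1))=\int_{\tilde I}\bff(\xi(t_0),\tilde u)-\int_I\bff(\xi(t_0),u)+o(\sigma),
\]
and Lemma~\ref{lem:surgery} gives $\int_I(K_0(u)-E)\le\int_{\tilde I}L(\tilde w)+o(\sigma)$. Finally, $K_0(u)-E\ge L(w)+c|v-\hat v(w)|^2$, and the last term absorbs the contribution of $v$ to $o(\sigma)$.
\end{proof}

\subsection{Flights near a Rest Time}
\begin{lemma}\label{lem:junction}
If $x>0$ on a one-sided punctured neighborhood of $t_0$, then on that side $p_y\to s$ and $w\to h'(s)$, where $h(s)+\mu=0$ and $h'(s)\ge0$.
\end{lemma}
\begin{proof}
Both $p_x$ and $p_y$ have limits, and $y\to0$, so \eqref{eq:frozen} applies. The limit of $w=\ddot x$ is nonnegative because $x>0$ and $x(t_0)=y(t_0)=0$.
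\end{proof}

\begin{lemma}\label{lem:flight}
Let $(t_n,t_n+\tau_n)$ be flights shrinking to $t_0$. For $\theta\in[0,1]$, put
\[
P_n(\theta)=p_y(t_n+\theta\tau_n),\qquad Y_n(\theta)=y(t_n+\theta\tau_n)/\tau_n .
\]
Along a subsequence, $(P_n,Y_n,\tau_np_x)$ converges uniformly to $(P,Y,-P')$, where $P$ is affine and
\begin{equation}\label{eq:model}
Y'=h'(P),\qquad P'Y=h(P)+\mu,\qquad \int_0^1Y=0,\qquad Y(0)\ge0\ge Y(1).
\end{equation}
In particular, $h(\min P)+\mu\ge0$.
\end{lemma}
\begin{proof}
The integrals of $|K_x|$ and $|K_y|$ over the flights tend to zero. So there are affine functions $A_n$ with $P_n=A_n+o(1)$ and $\tau_np_x=-A_n'+o(1)$. Let $M_n=\max|A_n|$. Since $\int Y_n=0$ and $Y_n'=w$, \eqref{eq:frozen} gives $|Y_n|\le C(1+M_n)$, and then
\[
A_n'Y_n=h(A_n)+\mu+o(1+M_n^2).
\]
The left side has integral zero, while $\int h(A_n)\le CM_n-cM_n^2$. Thus $M_n$ is bounded, and \eqref{eq:model} follows on passing to the limit. At the end of $[0,1]$ where $P$ is least we have $P'Y\ge0$, which is the last claim.
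\end{proof}

\section{Contact Phases}\label{sec:phases}
So far $Z$ is an arbitrary closed set. Its structure comes from two geometric facts: a small loop in $\mathcal C$ can be cut out at a profit, and a curve that spirals into the tip of $\mathcal C$ must cross the curve on which the motion leaves it.

\begin{theorem}[Contact Phases]\label{thm:phases}
At every rest time $t_0\in(0,T)$ we have $\mu\le0$. If $\gamma(t_0)>0$, then $\mu=0$, and $Z$ meets some neighborhood of $t_0$ in a nondegenerate interval. In that case
\begin{equation}\label{eq:force}
\int_I(w+\gamma(t_0))^2\,dt=o(|I|)\quad\text{as an interval $I\subset Z$ shrinks to $t_0$.}
\end{equation}
\end{theorem}
\begin{proof}
If $\gamma>0$, insert at $t_0$ a rest of duration $\tau$ with $\tilde w=-\gamma$. Then \eqref{eq:almost} gives $0\le\mu\tau+o(\tau)$, so $\mu\ge0$. We may therefore assume that
\begin{equation}\label{eq:case}
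\mu>0,\qquad\text{or}\qquad \mu=0\text{ and }\gamma>0 .
\end{equation}

\emph{Step 1: no small loops.} Let $I$ be a nondegenerate interval at whose ends the motion occupies the same point of $\mathcal C$. If $\mu=0$, assume also that $|Z\cap I|=0$. Then
\[
\int_I(1+w^2)\le C\int_IL(w).
\]
For $\mu>0$ this follows from \eqref{eq:legendre}. For $\mu=0$ it follows from \eqref{eq:legendre} and \eqref{eq:zeta}. Taking $\tilde I$ to be a point in \eqref{eq:almost}, we find a closed interval $U$, with $t_0$ in its interior, that contains no such $I$.

In particular, no component of $O$ has both ends in $U$, so $Z\cap U$ is an interval. If $\mu>0$, it equals $\{t_0\}$. We now show that $Z\cap U=\{t_0\}$ is impossible.

\emph{Step 2: no instantaneous rest at a Zeno time.} Suppose that $Z\cap U=\{t_0\}$ and that impacts accumulate at $t_0$. Away from its tip, $\mathcal C$ is a cylinder with coordinates $\zeta_1>0$ and
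\[
\vartheta=\tfrac12\Bigl(1-\frac{y}{\sqrt{y^2+2x}}\Bigr)\pmod 1 .
\]
On each side of $t_0$, lift $\vartheta$ continuously to $\R$. It gains one unit per flight. Thus, as $t\uparrow t_0$, it is bounded or tends to $+\infty$, and as $t\downarrow t_0$, it is bounded or tends to $-\infty$. At least one side is unbounded.

Fix $r_0>0$ below the values of $\zeta_1$ at the ends of $U$, and let $0<r_1<r_0$. On each side, start at the time nearest to $t_0$ at which $\zeta_1=r_0$, and move toward $t_0$ until $\zeta_1$ first equals $r_1$. This gives two arcs that cross the strip $[r_1,r_0]\times\R$. The difference of their angles, left minus right, is fixed on $\zeta_1=r_0$, and on $\zeta_1=r_1$ it tends to $+\infty$ as $r_1\to0$. After one arc is translated by a suitable integer, their ends are in opposite orders on the two sides of the strip, so the arcs meet. This yields a loop in $U$, contrary to Step 1.

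\emph{Step 3: no grazing.} Suppose instead that $x>0$ on a punctured neighborhood of $t_0$. By \eqref{eq:case}, $h+\mu$ has exactly one zero $s$ with $h'(s)\ge0$, and $s<0$. By Lemma~\ref{lem:junction}, $w\to w_0=h'(s)$ from both sides.

Take $\eta\ge0$ on $[-1,1]$, smooth on each side of $0$ and vanishing near $\pm1$, with $\eta(0)=0$, $\eta'(0^-)=-1$ and $\eta'(0^+)=e$. For $\eps>0$, the function $x+\eps\tau^2\eta((t-t_0)/\tau)$ is a motion on $[t_0-\tau,t_0+\tau]$ with an impact at $t_0$. Divide \eqref{eq:almost} by $\tau$ and let $\tau\to0$ to obtain
\[
2L(w_0)\le\int_{-1}^1L(w_0+\eps\eta'')=2L(w_0)+(1+e)s\,\eps+O(\eps^2).
\]
This is false for small $\eps$.

Hence $\mu=0$ and $Z\cap U$ is nondegenerate. Finally, \eqref{eq:force} follows from \eqref{eq:legendre} and \eqref{eq:almost} with $\tilde I$ a point.
\end{proof}

A nondegenerate component of $Z$ is a \emph{contact phase}. Its left end is a \emph{landing} and its right end is a \emph{take-off}. By the theorem, an interior rest time with positive load is a landing, a take-off, or an interior point of a contact phase. By \eqref{eq:force}, the contact force $\dot\lambda=-w$ equals the load at almost every such time.

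\section{Zeno Executions}\label{sec:zeno}
\subsection{The Equal-Area Rule}
Let $\gamma=\gamma(t_0)>0$. The strictly concave function $h$ has two zeros, $0$ and $-a<0$. The function
\[
W(s)=-\int_0^sh
\]
decreases on $[-a,0]$ and increases to infinity on $[0,\infty)$.

\begin{definition}[Critical Restitution]
Let $b>0$ be determined by $\int_{-a}^bh=0$. The \emph{critical restitution} at $t_0$ is $e_c=b/a$.
\end{definition}

Let $\varphi$ be the decreasing involution of $[-a,b]$ with $W\circ\varphi=W$, and let $\Phi=-\varphi/e$. The map $\Phi$ is continuous and increasing. It will be the limiting return map for $p_y^+$.

\begin{lemma}\label{lem:fixed}
We have $0<e_c<1$. If $e<e_c$, the only fixed point of $\Phi$ is $0$. If $e\ge e_c$, there is exactly one more, $-s_*$, where $s_*\in(0,a]$ solves $W(-s_*)=W(es_*)$. The number
\begin{equation}\label{eq:rho}
\rho=\frac{h(-s_*)}{-e\,h(es_*)}
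\end{equation}
lies in $[0,1)$, and it is positive when $e>e_c$.
\end{lemma}
\begin{proof}
Write $W(s)=s^2\Lambda(s)$ with $\Lambda(s)=-\int_0^1(1-\theta)h'(s\theta)\,d\theta$. Then $\Lambda(0)=\gamma/2$ and $\Lambda'>0$. Thus $W(a)>W(-a)$, so $b<a$. Also $W(s)>W(-es)$ for $s>0$, so $\Phi$ has no positive fixed point.

A negative fixed point $-s$ corresponds to a zero in $(0,a]$ of $e^2\Lambda(es)-\Lambda(-s)$. This function has positive derivative and is negative at $0$. At $a$ it has the sign of $W(ea)-W(b)$, which is the sign of $e-e_c$. This proves the count, and shows that $s_*<a$ when $e>e_c$. At $s_*$, the derivative of $W(es)-W(-s)$ is positive and equals $-eh(es_*)-h(-s_*)$. Hence $\rho<1$.
\end{proof}

\begin{example}[Quadratic Cost]\label{ex:quadratic}
If the cost is quadratic, then $h(s)=-\gamma s-\beta s^2/2$ for some $\beta>0$. So $a=2\gamma/\beta$ and $b=\gamma/\beta$, and
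\[
e_c=\frac12,\qquad s_*=\frac{3(1-e)}{1-e+e^2}\cdot\frac\gamma\beta,\qquad \rho=\frac{2e-1}{e^2(2-e)} .
\]
Neither $e_c$ nor $\rho$ depends on the dynamics, the weights in the cost, or the costate.
\end{example}

\subsection{Landing and Take-Off}
Along a sequence of consecutive impacts $t_n<t_{n+1}$, write $V_n=y(t_n^+)$ and $\tau_n=t_{n+1}-t_n$.

\begin{theorem}[Landing and Take-Off]\label{thm:main}
Let $(\xi,u)$ be a normal local minimizer of Problem~\ref{prob}, and let $t_0\in(0,T)$ be a rest time with positive load.
\begin{enumerate}
\item If $t_0$ is a landing, then it is the limit of consecutive impacts $t_n$, $n\to+\infty$, and
\[
V_{n+1}/V_n\to e,\qquad \tau_{n+1}/\tau_n\to e,\qquad u(t_0^-)=u_*(t_0).
\]
\item If $t_0$ is a take-off and $e<e_c$, then $x>0$ just after $t_0$, and $w(t_0^+)=h'(-a)>0$.
\item If $t_0$ is a take-off and $e>e_c$, then it is the limit of consecutive impacts $t_n$, $n\to-\infty$. Both $V_n/V_{n+1}$ and $\tau_n/\tau_{n+1}$ tend to $\rho$. Uniformly in $\theta\in(0,1)$,
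\[
w(t_n+\theta\tau_n)\to h'\bigl(-s_*+(1+e)s_*\theta\bigr),\qquad \tau_n\,p_x(t_n+\theta\tau_n)\to-(1+e)s_* .
\]
\end{enumerate}
\end{theorem}
In case (3), $p_x\to-\infty$. In backward time, the extremal is therefore spasmodic Zeno in the sense of \cite{COG}, although the control is bounded on the cascade.

\begin{proof}
By Theorem~\ref{thm:phases}, $\mu=0$, and a punctured neighborhood of $t_0$ on the side away from the contact phase lies in $O$. On that side, either consecutive impacts converge to $t_0$, or $x>0$ near $t_0$. In the second case $w\to w_0=h'(-a)>0$ by Lemma~\ref{lem:junction}.

\emph{Step 1: a landing is not impact-free.} Suppose that it is. On $I=[t_0-\tau,t_0]$ we have $\int_IL(w)=\tau L(w_0)+o(\tau)$, and $L(w_0)>0$. Free fall from the same initial point reaches rest in time $\zeta_\gamma=O(\tau)$, with $L(\tilde w)=0$. This contradicts \eqref{eq:almost}.

\emph{Step 2: an impact-free take-off requires $e\le e_c$.} Let $P$ increase from $-a$ to $b$ at a constant rate $\omega$, and set
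\[
\tilde x=\frac{W(-a)-W(P)}{\omega^2},\qquad \tilde y=\frac{h(P)}{\omega},\qquad \tilde w=h'(P).
\]
This hop starts from rest and hits the wall with speed $-h(b)/\omega$. By \eqref{eq:legendre} and the equal-area rule,
\[
\int L(\tilde w)\,dt=\frac1\omega\int_{-a}^b(h-sh')\,ds=-\frac{b\,h(b)}{\omega}.
\]
Choose $\omega$ so that the speed is $\eps\tau$. The hop then costs $b\eps\tau$ and lasts $O(\eps\tau)$. Follow it with the motion $x+\eps\tau^2\eta((t-t_0)/\tau)$, $t\in[t_0,t_0+\tau]$, where $\eta\ge0$ is smooth, vanishes near $1$, and has $\eta(0)=0$ and $\eta'(0)=e$. Divide \eqref{eq:almost} by $\tau$ and let $\tau\to0$. Since $L'(w_0)=a$,
\[
L(w_0)\le b\eps+\int_0^1L(w_0+\eps\eta'')=L(w_0)+(b-ea)\eps+O(\eps^2).
\]
Hence $e\le b/a$.

\emph{Step 3: the limit flights.} Consider a solution of \eqref{eq:model} with $\mu=0$. If $P$ is constant, then $h(P)=0$ and $h'(P)\le0$. So $P=0$ and $Y=\gamma(\frac12-\theta)$. Otherwise $Y=h(P)/P'$, and $\int Y=0$ gives $W(P(0))=W(P(1))$. Moreover $\min P\in[-a,0]$, because $h(\min P)\ge0$. In both cases
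\[
P(0)\in[-a,b],\qquad P(1)=\varphi(P(0)),
\]
and $P(0)$ determines $(P,Y)$.

\emph{Step 4: convergence to a fixed point.} Suppose that consecutive impacts $t_n$ converge to $t_0$, from either side, and let $s_n=p_y(t_n^+)$. By Lemma~\ref{lem:flight}, Step 3, and the relation $p_y^-=-ep_y^+$, the pairs $(s_n,s_{n+1})$ are bounded and all their limit points lie on the graph of $\Phi$.

Suppose that $\liminf s_n<\bar s<\limsup s_n$. The sequence crosses $\bar s$ infinitely often in each direction. A limit of downward crossings gives $s\ge\bar s\ge\Phi(s)\ge\Phi(\bar s)$, and a limit of upward crossings gives $\bar s\le\Phi(\bar s)$. So every such $\bar s$ is fixed, contrary to Lemma~\ref{lem:fixed}. Hence $s_n$ converges to a fixed point. By Step 3, the whole sequence of rescaled flights converges.

\emph{Step 5: selection of the fixed point.} For either fixed point $Y(1)<0$, and
\[
\frac{V_{n+1}}{\tau_n}\to-eY(1),\qquad
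\frac{V_n}{V_{n+1}}\to\frac{Y(0)}{-eY(1)}=
\begin{cases}1/e>1, & s_n\to0,\\ \rho<1, & s_n\to-s_*.\end{cases}
\]
At a landing, $V_n\to0$ as $n\to+\infty$, so the limit is $0$. Then $P=0$, which means that $p_y\to0$ and $u\to u_*(t_0)$. With Step 1, this proves (1).

At a take-off, $V_n\to0$ as $n\to-\infty$, so the limit is $-s_*$. This fixed point does not exist when $e<e_c$, which proves (2). When $e>e_c$, Step 2 forces a cascade. Its limit flight has $P(\theta)=-s_*+(1+e)s_*\theta$, and (3) follows.
\end{proof}

\subsection{Nonpositive Load}
Contact may also end because the load changes sign, as when a body slides off a convex surface. Call $t_0$ a \emph{simple zero} of the load if $\gamma(t)=\gamma_1(t-t_0)+o(|t-t_0|)$ with $\gamma_1\ne0$.

\begin{theorem}[Finiteness of the Zeno Set]\label{thm:finite}
For a normal local minimizer, no $t_0\in(0,T)$ with negative load is a Zeno time, and Zeno times do not accumulate at a simple zero of the load in $(0,T)$. Consequently, if all zeros of the load on $Z\cap(0,T)$ are simple, then Zeno times do not accumulate in $(0,T)$. They are finite in number if also $0,T\notin Z$.
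\end{theorem}
\begin{proof}
\emph{Negative load.} Let $t_0$ be a rest time with $\gamma<0$. Since $\mu\le0$ and $h'(0)>0$, we have $h+\mu<0$ on $(-\infty,0)$. So every limit flight has $P\ge0$.

Suppose that a limit flight has $P(0)=0$. Then $P$ is not constant, since otherwise $Y'=h'(0)>0$. So $P(1)>0$. Also $Y(1)<0$, since otherwise strict concavity would give $Y>0$ on $(0,1)$.

Now let impacts $t_n$ tend to $t_0$; we may take them monotone, so that the adjacent flights shrink to $t_0$. All limit points of $p_y(t_n^\pm)$ are nonnegative, and $p_y^-=-ep_y^+$. Hence $p_y(t_n^\pm)\to0$, and this holds for every such sequence. But by the previous paragraph, along a subsequence the flights starting at $t_n$ end in impacts at which $p_y^-$ has a positive limit. This is a contradiction.

\emph{A simple zero.} Let $t_0$ be a rest time that is a simple zero, and put $\hat\gamma=\gamma_1(t-t_0)$. By the first part, Zeno times can accumulate only on the side where $\hat\gamma>0$. If they do, there are components $I$ of $O$ whose closures lie strictly on that side and shrink to $t_0$. Put
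\[
A=\int_I|u-u_*(t)|^2,\qquad \hat A=\int_I(w+\hat\gamma)^2,\qquad B=\int_I\hat\gamma^2 .
\]
We first show that
\begin{equation}\label{eq:coercive}
B+\int_I|y|\le CA .
\end{equation}
Let $R=\sqrt{y^2+2\hat\gamma x}$. The function $\hat\gamma(y+kR)$ is continuous, vanishes at both ends of $I$, and has derivative
\[
-\hat\gamma^2+\hat\gamma(w+\hat\gamma)\Bigl(1+\frac{ky}R\Bigr)+\gamma_1\Bigl(y+kR+\frac{k\hat\gamma x}{R}\Bigr).
\]
The last bracket lies between $(k-1)R$ and $CR$. If $\gamma_1<0$, integration gives
\begin{equation}\label{eq:AB}
B+\int_IR\le C\sqrt{\hat AB}.
\end{equation}
If $\gamma_1>0$, consider $R^2/\hat\gamma$. It starts at zero, decreases at impacts, and has derivative
\[
2(y/\hat\gamma)(w+\hat\gamma)-\gamma_1(y/\hat\gamma)^2\le(w+\hat\gamma)^2/\gamma_1 .
\]
So $R^2\le l\hat A$, where $l=\sup I-t_0\ge|I|$. As $B\ge c|I|l^2$, we obtain $\int_IR\le C\sqrt{\hat AB}$, and the same integration again gives \eqref{eq:AB}. In both cases $B+\int_IR\le C\hat A$. Since $\hat A\le2A+o(B)$, \eqref{eq:coercive} follows. In particular $A>0$.

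Now replace the process on $I$ by rest with the control $u_*(t)$. This is a motion because $\gamma(t)>0$. Here $\delta=0$, and the vector field $\bff$ changes by a term whose $C^1$ norm in $z$ has integral at most
\[
D_1=C\int_I\bigl(|u-u_*|+|u-u_*|^2+|y|+x\bigr)\le C\bigl(\sqrt{|I|A}+A\bigr).
\]
We used \eqref{eq:coercive} and $x\le\int_I|y|$. Thus $D\le CD_1$ and $D_1^2=o(A)$. Lemma~\ref{lem:surgery} and variation of constants give
\[
\int_I\bigl[K(\xi,u,p_z)-K(0,0,z,u_*,p_z)\bigr]dt\le o(A).
\]
By strong convexity and Taylor's formula, the integrand is at least
\[
c|u-u_*|^2+\kappa_0\,y-o(1)|y|-Cx,
\]
where $\kappa_0=K_y(\xi(t_0),u_*(t_0),p_z(t_0))$. Since $\int_Iy=0$, \eqref{eq:coercive} shows that the integral is at least $(c-o(1))A$. This is a contradiction.

Near a rest time with positive load there are at most two Zeno times, by Theorem~\ref{thm:phases}. The remaining claims follow.
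\end{proof}

\section{Robustness of Zeno Minimizers}\label{sec:robust}
We now fix $T$, take $g=0$, and vary the fixed end-points $(\xi_0,\xi_1)$, both with $x>0$. Let $\mathcal D$ be the set of such data that admit a process. In this section minimizers are global.

\begin{assume}\label{ass:pressed}
\begin{enumerate}
\item The load $\gamma(z,p_z)$ is positive for all $(z,p_z)$.
\item Along every process, the derivative of $z(T)$ with respect to $\delta v$ is onto.
\item Processes with bounded horizon, bounded initial state, and cost bounded above stay in a compact set.
\end{enumerate}
\end{assume}
For the fully actuated systems with $\ell=\frac12\langle F,F\rangle+\ell_0$, condition (2) is automatic, and (1) says that the uncontrolled forces press on the wall. All three conditions hold, for instance, for a particle in a half-space under a bounded smooth force that presses on the wall, with $\ell_0\ge0$.

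Call a process a \emph{forward execution} if its impacts never accumulate from the right. This class contains the usual hybrid executions and their continuations past Zeno times \cite{AZGS}.

\begin{theorem}[Robustness]\label{thm:robust}
Under Assumption~\ref{ass:pressed}, $\mathcal D$ is open and minimizers exist for all data in $\mathcal D$. The rest set of a minimizer is a finite union of contact phases, and it is nonempty exactly when the minimizer is Zeno. Moreover:
\begin{enumerate}
\item A Zeno minimizer is not the limit, in the data and uniformly in $x$, of non-Zeno minimizers.
\item For each compact subset of $\mathcal D$ there is an $N$ such that every minimizer has either at most $N$ impacts or infinitely many.
\item The set $\mathcal D_Z$ of data whose minimizers are all Zeno is open. It is nonempty for every sufficiently small $T$.
\item Let the cost be quadratic and $e>1/2$. For data in $\mathcal D_Z$, the infimum of $J$ over forward executions equals the minimum over all processes, and no forward execution attains it.
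\end{enumerate}
\end{theorem}
\begin{proof}
Every minimizer is normal, so the statement about the rest set follows from Theorems~\ref{thm:phases} and \ref{thm:main} and the compactness of $Z$.

\emph{Existence and compactness.} A process can be adapted to nearby data at nearly the same cost. Add to $x$ a small smooth function supported near $0$ and $T$, change $z(0)$, and restore $z(T)$ by a small $\delta v$. Thus $\mathcal D$ is open and the value function is upper semicontinuous.

Let data converge in $\mathcal D$, and let $(\xi_j,u_j)$ be processes for these data with $\limsup J_j$ at most the value at the limit. The states are bounded, and so are $\|u_j\|_{L^2}$ and the masses $y_j(T)-y_j(0)-\int w_j$ of the $\lambda_j$. By Helly's theorem and Lemma~\ref{lem:zeta}, along a subsequence $u_j\rightharpoonup u$ in $L^2$, $y_j\to y$ almost everywhere, and $x_j$, $z_j$ and $\zeta_1(x_j,y_j)$ converge uniformly.

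The limit is an admissible process. The equation for $z$ passes to the limit because $f$ is affine in $u$. The measure $dy-w\,dt$ is nonnegative and vanishes where $x>0$. The impact law holds because $\zeta_1(x,y)$ is continuous. Finally,
\[
\ell(\xi_j,u_j)\ge\ell(\xi_j,u)+\ell_u(\xi_j,u)(u_j-u)+c|u_j-u|^2,
\]
and dominated convergence gives $J_j\ge J+c\|u_j-u\|_{L^2}^2-o(1)$. So the limit is a minimizer and $u_j\to u$ strongly. This applies to minimizing sequences and to sequences of minimizers.

\emph{Proof of (1) and (2).} Suppose that the limit has a rest time $t_0$, with load $\gamma$. By \eqref{eq:force}, there is an interval $I\subset Z$ with $C_\gamma\int_I(w+\gamma)^2<|I|/2$. By \eqref{eq:zeta} and strong convergence, $|O_j\cap I|<|I|$ for large $j$. So the minimizers $\xi_j$ have rest times and are Zeno. This proves (1) and the openness in (3).

A limit of non-Zeno minimizers therefore has no rest time, and $\zeta_1(x_j,y_j)$ is bounded below for large $j$. Each impact then contributes a fixed amount to the bounded mass of $\lambda_j$. This proves (2).

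\emph{Proof of (3).} Fix $\bar\xi=(0,0,\bar z)$. Let $\bar u=(-\bar\gamma,\bar v)$ minimize $\ell(\bar\xi,\cdot)$, with value $\bar\ell$. Then $\bar\gamma=\gamma(\bar z,0)>0$. Start at $\xi_0=(T^4,0,\bar z)$, apply $\bar u$ until time $T-T^2$, and then apply $(1,\bar v)$. For small $T$, this process ends at a point $\xi_1$ with $x>0$ and costs $T\bar\ell+O(T^2)$.

Minimizers for these data stay in a fixed compact set. They therefore satisfy $\int|u|^2=O(T)$, and hence $|\xi-\bar\xi|=O(T)$. Strong convexity now gives $\int|u-\bar u|^2=O(T^2)$. By \eqref{eq:zeta}, the time spent outside $Z$ is at most $CT^2<T$. So $(\xi_0,\xi_1)\in\mathcal D_Z$.

\emph{Proof of (4).} Every minimizer has a take-off in $(0,T)$. By Theorem~\ref{thm:main} and Example~\ref{ex:quadratic}, it is not a forward execution. It remains to compare the infima. Cut each of its finitely many cascades at an impact close to the Zeno time, and replace the tail by one flight. Use $t(\tau-t)^2/\tau$ at a landing and $t^2(\tau-t)/\tau$ at a take-off, for $0\le t\le\tau$, where $\tau$ is the speed to be matched. These surgeries have $\sigma\to0$. Restore the horizon and $z(T)$ as in the proof of Lemma~\ref{lem:surgery}. The resulting admissible processes have finitely many impacts, and their costs tend to the minimum.
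\end{proof}

Thus, in this class, Zeno minimizers cannot be avoided by a generic choice of boundary data, nor recovered as limits of non-Zeno minimizers. Statement (2) agrees with the numerical synthesis in \cite{CO}, which shows only three, four, five, or infinitely many bounces.

\section{Example: Bouncing Ball}\label{sec:ball}
Consider $\ddot x=-1+F$ with cost $\frac12\int_0^TF^2dt$, from a state with $x>0$ to the state $(x_f,0)$, $x_f>0$. Here $w=F-1$, $\gamma=1$ and $h(s)=-s-s^2/2$. Assumption~\ref{ass:pressed} holds.

\begin{proposition}
Let $e>1/2$ and let $T$ be sufficiently large. The minimizer is unique. It falls freely to rest, waits, and takes off by an exactly self-similar reverse Zeno cascade. Its cost is
\begin{equation}\label{eq:value}
\frac{3e(1-e)}{(1-e+e^2)^{3/2}}\sqrt{2x_f}.
\end{equation}
\end{proposition}
\begin{proof}
Waiting on the floor is free, so the optimal cost stays bounded as $T\to\infty$. By \eqref{eq:zeta}, every minimizer has a rest time when $T$ is large. Then $\mu=0$, which means that $E=0$. Since $K_x=K_y=0$, each rescaled flight solves \eqref{eq:model} exactly, and $s_{n+1}=\Phi(s_n)$.

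After the last take-off, $s_n\to-s_*$ as $n\to-\infty$. Differentiating $W\circ\varphi=W$ gives $\Phi'(-s_*)=\rho\in(0,1)$. A backward orbit that converges to an attracting fixed point is constant, so $s_n=-s_*$ for all $n$.

After the last impact, $p_y$ increases from $-s_*$ at the rate $\omega=-p_x$, and $y=h(p_y)/\omega$. Thus $y(T)=0$ forces $p_y(T)=0$ and $x_f=W(-s_*)/\omega^2$. This determines the whole take-off.

The quantity $yp_y+2xp_x$ is continuous at impacts, tends to zero at the take-off time, and has derivative $H-\ell=-\ell$. So the take-off costs
\[
2x_f\omega=2\sqrt{x_fW(-s_*)},
\]
which is \eqref{eq:value} by Example~\ref{ex:quadratic}. For large $T$, free fall reaches rest before the take-off begins. The earlier part of the minimizer therefore has $F=0$.
\end{proof}

The single flight of \cite{CO} costs $\frac23\sqrt{6x_f}$, which is the value of \eqref{eq:value} at $e=1/2$. The parameters used there correspond to $e=9/16$, $x_f=1$ and $T=10$, and they give the following comparison.
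\begin{center}
\begin{tabular}{r|c|c}
Take-off & Duration & Cost\\ \hline
Single flight & 2.449 & 1.633\\
Reverse Zeno cascade & 3.476 & 1.595
\end{tabular}
\end{center}
The cascade fits into the horizon from every initial state with $\zeta_1\le6.5$. By Theorem~\ref{thm:main}, a process that leaves the floor in a single flight is not even a local minimizer at these parameters.

\begin{remark}
During the cascade, $w\le s_*-1$, which is negative when $e>\sqrt3-1$. The optimal thrust is then always smaller than the weight, and remaining at rest is a second solution for the same control. The nonuniqueness described in \cite{Sch,Ba} thus occurs at the optimum.
\end{remark}

\section{Conclusions}
At a loaded contact with an actuated inelastic wall, a normal minimizer lands by a Zeno cascade, and above a critical restitution it leaves by a reverse one. The two cascades are the two fixed points of a single return map. Three questions remain open.

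\subsection{The Critical Coefficient}
Theorem~\ref{thm:main} does not decide the take-off when $e=e_c$. Its proof shows that a cascade would then have $V_n/V_{n+1}\to0$.

\subsection{Vanishing Load}
Theorem~\ref{thm:finite} does not say whether a simple zero of the load can itself be a Zeno time, and it gives no information at degenerate zeros.

\subsection{Other Models}
The variations in Section~\ref{sec:problem} rely on unconstrained control of the normal acceleration at a single frictionless wall. Control bounds, abnormal minimizers, friction and simultaneous contacts are not covered.

\end{document}
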